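\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Span}{\operatorname{span}}

\begin{document}
\begin{frontmatter}
\title{Global $\mathcal{H}_2$-optimality for Generic Single-input Linear Quadratic Output Systems in a Narrow Low-frequency Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zulfiqar, Song, Xiao, Uddin and Sreeram derived four necessary conditions for a local optimum in frequency-limited $\mathcal{H}_2$ model order reduction of linear quadratic output systems. Their theorem leaves open whether the conditions can be satisfied, how many solutions they have, and whether a solution is optimal.

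This paper answers these questions for single-input systems on the band $[-\omega,\omega]$, when $\omega$ is below a system-dependent threshold. The moments of the system must satisfy a rank condition, which holds generically and requires a nonzero static gain of the linear output. The four conditions then have at most one controllable solution up to similarity. That solution is the global optimum, even when unstable models compete, and there is no other local optimum. A linear least-squares problem gives the limit of its characteristic polynomial and, apart from borderline cases, decides whether a stable solution exists. As a consequence, for every $\omega>0$ and $n\ge2$ there is a nonempty open set of stable single-input systems of order $n$ that have no stable local optimum of any order $1\le k<n$.
\end{abstract}

\begin{keyword}
$\mathcal{H}_2$-optimal\sep frequency-limited\sep global optimum\sep model order reduction\sep quadratic output\sep uniqueness
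\end{keyword}
\end{frontmatter}

\section{Introduction}
A linear quadratic output (LQO) system has linear time-invariant (LTI) dynamics and outputs that may include energies or variances of the state. We study such systems with one input and $p$ outputs:
\begin{align}
G:=\begin{cases}\dot x(t)=Ax(t)+Bu(t),\\
y(t)=Cx(t)+\big(x(t)^TM_ix(t)\big)_{i=1}^p.\end{cases}\label{sys}
\end{align}
Here $A\in\mathbb{R}^{n\times n}$ is Hurwitz, $B\in\mathbb{R}^{n\times1}$, $C\in\mathbb{R}^{p\times n}$, and the $M_i$ are real and symmetric. With $X(s)=(sI-A)^{-1}B$, the transfer functions are
\[
G_1(s)=CX(s),\qquad G_2(s_1,s_2)=\big(X(s_1)^TM_iX(s_2)\big)_{i=1}^p.
\]

A reduced-order model (ROM) $G_k$ of order $k$ has the same form, with real matrices $A_k,B_k,C_k$ and symmetric $M_{k,i}$. Write $E_1=G_1-G_{k,1}$ and $E_2=G_2-G_{k,2}$. Frequency-limited $\mathcal{H}_2$-optimal model order reduction (MOR) minimizes $J=\|G-G_k\|_{\mathcal{H}_{2,\omega}}^2$, that is,
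\begin{align}
J=\frac1{2\pi}\int_{-\omega}^{\omega}|E_1(j\nu)|^2d\nu
+\frac1{4\pi^2}\int_{-\omega}^{\omega}\int_{-\omega}^{\omega}|E_2(j\nu_1,j\nu_2)|^2d\nu_1d\nu_2.\label{cost}
\end{align}
The convention for $G_2$ in \cite{source} reverses the sign of $\nu_1$, which does not change $J$.

First-order conditions over the whole frequency axis go back to \cite{wilson} for LTI systems. For LQO systems they are known in Gramian form \cite{reiter1} and in interpolatory form \cite{reiter2}. Frequency-limited conditions were obtained for LTI systems in \cite{petersson,vuillemin} and for LQO systems by Zulfiqar et al.\ \cite{source}. These results are necessary conditions. Since $J$ is not convex, they do not distinguish the best ROM from a poor local optimum or a saddle point. The theorem in \cite{source} also presupposes that a stable local optimum exists.

This paper strengthens that theorem in three ways. First, under a generic rank condition and for sufficiently small $\omega$, its conditions together with controllability are shown to be necessary and sufficient for \emph{global} optimality, and to determine the ROM uniquely. Second, under the same assumptions, the limit of the optimal characteristic polynomial is identified, which gives a test for the existence of a stable optimum. Third, for every $\omega$ an open set of systems is found on which the conditions have no stable solution with nonzero response at any reduced order. All three results concern single-input systems. To our knowledge, the first and third have no counterpart in frequency-limited MOR even for LTI systems.

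\section{Literature Review}
We recall the theorem to be strengthened and then the closest uniqueness results.

\subsection{Frequency-limited Optimality Conditions \cite{source}}
Theorem 3.4 of \cite{source} states that a local optimum of $J$ with Hurwitz $A_k$ satisfies
\begin{align}
-(Y_{12,\omega}+2Z_{12,\omega})^*P_{12,\omega}+(Y_{k,\omega}+2Z_{k,\omega})P_{k,\omega}+L_\omega&=0,\label{op1}\\
-P_{12,\omega}^*M_iP_{12,\omega}+P_{k,\omega}M_{k,i}P_{k,\omega}&=0,\\
-(Y_{12,\omega}+2Z_{12,\omega})^*B+(Y_{k,\omega}+2Z_{k,\omega})B_k&=0,\\
-CP_{12,\omega}+C_kP_{k,\omega}&=0.\label{op4}
\end{align}
The matrices $P$, $Y$, $Z$ are blocks of the frequency-limited Gramians of the error system, and $L_\omega$ is a correction involving the derivative of a matrix logarithm. The four equations express that the gradients of $J$ with respect to $A_k$, $M_{k,i}$, $B_k$ and $C_k$ vanish. We use them only in this sense.

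Call a ROM \emph{admissible} if $A_k$ has no eigenvalue in $[-j\omega,j\omega]$, \emph{stable} if $A_k$ is Hurwitz, and \emph{controllable} if $(A_k,B_k)$ is controllable. The cost $J$ is smooth on the admissible ROMs, and we call such a ROM \emph{stationary} if the gradient of $J$ vanishes there. Stable ROMs form an open subset of the admissible ones. Hence a local optimum in the sense of \cite{source} is also a local optimum among admissible ROMs.

\subsection{Uniqueness in Rational Approximation}
The closest result is due to Baratchart, Saff and Wielonsky \cite{bsw}. They proved uniqueness of the critical point in scalar $H_2$ rational approximation of a generic holomorphic function on a small circle. Uniqueness theorems for classes of Cauchy transforms on a fixed circle appear in \cite{bw,by}. These works combine an index theorem with interpolation at reflected poles, a property that is lost on a band. Nonconstant weights are known to obstruct uniqueness \cite{lsw}. Convergence of \emph{best} scalar approximants to Pad\'e approximants on shrinking domains is also classical \cite{walsh,csw,tg}, but it does not exclude other stationary points.

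The main task here is to exclude stationary points with poles at distance $O(\omega)$ from the band, including poles arbitrarily close to it. We borrow three standard devices: elimination of linear parameters \cite{golub}, a Cartan-type covering by discs, and the addition of a pole to show that a local optimum has full order, cf.\ \cite{baratchart,lagauw}.

\section{Main Work}
We first define the rank condition and the limiting polynomial. We then state the optimality theorem and derive its consequences for stable ROMs.

\subsection{Normal Systems}
Expand $G_1(s)=\sum_ag_as^a$ and $G_2(s_1,s_2)=\sum_{a,b}g_{a,b}s_1^as_2^b$, with moments $g_a,g_{a,b}\in\mathbb{R}^p$. For $d\ge0$ define the following matrices, with columns indexed by $c=0,\dots,k$:
\[
H_{2d}=\big[g_{d+c}\big]_c,\qquad
H_{2d+1}=\big[g_{d-b+c,\,b}\big]_{b=0,\dots,d;\ c}.
\]
They have $p$ and $p(d+1)$ rows, respectively. We call $t$ the \emph{level} of $H_t$. Let $H_{\le t}$ be the stack of $H_0,\dots,H_t$, let $N_t$ be its rank, and put $N_{-1}=0$.

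\begin{definition}
The system $G$ is \emph{$k$-normal} if
\begin{enumerate}
\item[(N1)] for every $t$, the first $N_t$ columns of $H_{\le t}$ are linearly independent;
\item[(N2)] $N_{2c}>c$ for $c=0,\dots,k$.
\end{enumerate}
\end{definition}

A $k$-normal system has $G_1(0)\ne0$. It is also $\kappa$-normal for every $\kappa\le k$, with ranks $\min(N_t,\kappa+1)$. For a scalar LTI system, $k$-normality says that $\det[g_{a+b}]_{a,b=0}^c\ne0$ for $c\le k$.

\begin{proposition}\label{generic}
Let $n>k$. Among the systems \eqref{sys} there is an open dense set of full measure whose members are $k$-normal and share the same ranks $N_t$.
\end{proposition}
\begin{proof}
Stack the rows by level. If the leading principal minors of sizes $1,\dots,k+1$ are nonzero, then every $H_{\le t}$ has full rank, and (N1) and (N2) hold. Put $\Theta=A^{-1}$ and $\tilde B=-A^{-1}B$, so that $X(s)=\sum_as^a\Theta^a\tilde B$. The minors are polynomials in $(\Theta,\tilde B,C,M_i)$, and it suffices to show that none vanishes identically.

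Let $\Theta$ be the nilpotent lower shift and $\tilde B$ the first unit vector. Then the moments with indices below $n$ are arbitrary, subject to $g_{a,b}=g_{b,a}$, and all others vanish. Fix a leading minor. Divide its rows into chains: one for each output at the even levels, and one for each output and each $b$ at the odd levels. A chain of length $L$ is a Hankel block of one scalar moment sequence. If this sequence equals $1$ at an index $a$ and $0$ elsewhere, the rows of the chain are the unit vectors in columns $a-L+1,\dots,a$.

Choose the indices $a$ so that these blocks partition the columns of the minor, with the even-level chains first. Suppose that odd-level chains occur, and let $b_{\max}$ be the largest $b$ among them. There are then at least $b_{\max}+1$ even-level rows, so each odd-level chain has $a>b_{\max}$. The entry $g_{b,a}$ forced by symmetry therefore belongs to no chain in use. The minor equals $\pm1$.
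\end{proof}

\subsection{The Limiting Polynomial}
Let $G$ be $k$-normal. For $0\le c\le k$ put
\[
\tau_c=\min\{t:N_t>c\}.
\]
This sequence is nondecreasing, and $\tau_c\le2c$. By (N1), there is a unique $\zeta_c\in\ker H_{\le\tau_c-1}$ with $\zeta_c(c)=1$ whose other nonzero entries lie in the first $N_{\tau_c-1}$ positions. The vectors $\zeta_c$ form a triangular basis of $\mathbb{R}^{k+1}$. Counting dimensions gives
\begin{align}
\ker H_{\le t-1}=\Span\{\zeta_c:\tau_c\ge t\}.\label{ker}
\end{align}

Let $\Gamma=[-j,j]$, with arc-length measure, and let $\X=\mathbb{C}^p\oplus L^2(\Gamma;\mathbb{C}^p)$. The variable in the second summand is denoted by $y$. To a vector with as many rows as $H_t$ we attach an $\X$-valued polynomial in $z$:
\[
\iota_{2d}\,w=(z^dw,\,0),\qquad
\iota_{2d+1}(w_0,\dots,w_d)=\Big(0,\ \frac1{\sqrt\pi}\sum_{b=0}^dw_bz^{d-b}y^b\Big).
\]
Define
\[
v_c(s)=\sum_{l=0}^c\zeta_c(c-l)s^l,\qquad h_c=\iota_{\tau_c}H_{\tau_c}\zeta_c.
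\]
Note that $v_c(0)=1$. Since $\tau_c\le2c$, the second component of $h_c$ has degree less than $c$ in $y$. Let $\Sh f=(f(z)-f(0))/z$ denote the backward shift.

\begin{lemma}\label{shift}
The polynomials $h_0,\dots,h_k$ are linearly independent. For $c<k$, we have $\Sh h_c\in\Span\{h_{c'}:c'<c\}$.
\end{lemma}
\begin{proof}
Different levels involve different monomials or different summands of $\X$. A relation among the $h_c$ with $\tau_c=t$ gives a vector in $\ker H_{\le t}$ supported in the first $N_t$ positions. This vector vanishes by (N1), so the relation is trivial.

Let $c<k$ and $t=\tau_c$. If $t\le1$, then $\Sh h_c=0$. Otherwise, move each entry of $\zeta_c$ to the next higher index and call the result $\zeta'$. The Hankel structure gives
\[
\iota_{t'}H_{t'}\zeta'=\Sh\,\iota_{t'+2}H_{t'+2}\zeta_c\qquad(t'\ge0).
\]
Thus $\zeta'\in\ker H_{\le t-3}$ and $\Sh h_c=\iota_{t-2}H_{t-2}\zeta'$. By \eqref{ker}, this is a combination of the $h_{c'}$ with $\tau_{c'}=t-2$, and these have $c'<c$.
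\end{proof}

Let $\Pol_l$ denote the complex polynomials of degree at most $l$, with $\Pol_{-1}=\{0\}$. For $\xi\in\mathbb{R}^k$ set
\begin{align}
Q(\xi)=\operatorname{dist}^2_{L^2(\Gamma;\X)}\Big(z^k\Big(h_k+\sum_{c<k}\xi_ch_c\Big),\ \X\otimes\Pol_{k-1}\Big).\label{Q}
\end{align}
By Lemma \ref{shift}, $Q$ is a strictly convex quadratic function with a positive minimum $\mu=Q(\xi^\circ)$. The \emph{limiting polynomial} is
\begin{align}
q^\circ(s)=v_k(s)+\sum_{c<k,\ \tau_c=\tau_k}\xi_c^\circ s^{k-c}v_c(s).\label{qlim}
\end{align}
It depends on finitely many moments and not on $\omega$. For a scalar LTI system it is the denominator of the $[k-1/k]$ Pad\'e approximant at $s=0$.

\subsection{Global Optimality Conditions}
\begin{theorem}\label{main}
Let $k\ge1$, and let the single-input system $G$ be $k$-normal. There is $\omega_0>0$ such that, for each $0<\omega<\omega_0$, there is a real polynomial $q_\omega=q^\circ+O(\sqrt\omega)$ of degree at most $k$, with $q_\omega(0)=1$, for which the following hold.
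\begin{enumerate}
\item[(i)] For an admissible ROM of order $k$, these statements are equivalent:
\begin{enumerate}
\item[(a)] it is controllable and stationary;
\item[(b)] it is a local minimizer of $J$;
\item[(c)] it minimizes $J$ over all admissible ROMs of order $k$.
\end{enumerate}
\item[(ii)] Such a ROM exists if and only if $\deg q_\omega=k$. It is then unique up to similarity, $\det(sI-A_k)$ is a constant multiple of $q_\omega$, and
\[
J=\Big(\frac{\mu}{2\pi}+O(\sqrt\omega)\Big)\omega^{2k+\tau_k+1}.
\]
\end{enumerate}
The threshold $\omega_0$ and the implied constants can be chosen locally uniformly among $k$-normal systems with the same ranks $N_t$. On this class $q^\circ$ is continuous.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{cor}
Let $G$ be as in Theorem \ref{main}, and let $\omega$ be sufficiently small.
\begin{enumerate}
\item[(i)] If $q^\circ$ is Hurwitz of degree $k$, then \eqref{op1}--\eqref{op4} have exactly one stable controllable solution up to similarity, and it is the global optimum.
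\item[(ii)] If $q^\circ$ has a root with positive real part, there is no stable controllable solution and no stable local optimum.
\item[(iii)] Every stationary ROM of order $k$ either has $B_k=0$ or has the transfer functions of the globally optimal ROM of some order $\kappa\le k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from continuity of roots. For (iii), put the ROM in Kalman form. Its controllable part has the same transfer functions, and varying only this part shows that it is stationary for its own order $\kappa$. If $\kappa\ge1$, apply Theorem \ref{main} with $\kappa$ in place of $k$.
\end{proof}

\subsection{Systems Without a Stable Local Optimum}
In the next result the bandwidth is arbitrary.

\begin{theorem}\label{none}
Let $\omega>0$, $n\ge2$ and $p\ge1$. There is a nonempty open set of stable single-input systems \eqref{sys} with the following property. For every $1\le k<n$, each stable solution of \eqref{op1}--\eqref{op4} has $B_k=0$, and $J$ has no local minimizer among stable ROMs of order $k$.
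\end{theorem}
\begin{proof}
For a stable controllable pair $(A,B)$, the moments $g_0,\dots,g_{n-1}$ can be prescribed freely through $C$. Hence the systems for which all entries of these moments are positive form a nonempty open set. Choose $G$ in this set and in the set of Proposition \ref{generic} for the order $n-1$.

Fix $k<n$ and write $q^\circ=\sum_lq_l^\circ s^l$. We claim that
\begin{align}
g_0^T\sum_{l=0}^kq_l^\circ g_{k-l}=0.\label{sign}
\end{align}
If $\tau_k\ge1$, the sum vanishes, because $H_0\zeta_c=0$ for every term of \eqref{qlim}. If $\tau_k=0$, then $v_c=1$ and $h_c=(g_c,0)$ for all $c$. In this case $Q$ is a positive multiple of $|g_k+\sum_c\xi_cg_c|^2$, and \eqref{sign} is one of its normal equations.

Since $q_0^\circ=1$, equation \eqref{sign} forces a negative coefficient in $q^\circ$. By Theorem \ref{main}, there are a small $\omega_1$ and a neighborhood of $G$ on which $q_{\omega_1}$ has coefficients of both signs for every $k<n$. Such a polynomial is not Hurwitz. Thus no stable controllable ROM of order $1\le k<n$ is stationary for the bandwidth $\omega_1$. Passing to the controllable part shows that every stable stationary ROM has $B_k=0$. By Theorem \ref{main}(i), none of these is a local minimizer.

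Finally, put $\epsilon=\omega_1/\omega$ and apply
\[
(A,B,C,M_i)\mapsto(A/\epsilon,\ B/\epsilon,\ C,\ \sqrt\epsilon\,M_i)
\]
to both the system and the ROM. This invertible linear map preserves stability. The cost of the transformed pair at bandwidth $\omega$ is $1/\epsilon$ times the cost of the original pair at bandwidth $\omega_1$.
\end{proof}

\subsection{Comparison with Standard $\mathcal{H}_2$-optimal MOR}
For scalar LTI systems on the whole axis, a stable global optimum always exists \cite{baratchart}, while the first-order equations generically have many complex solutions \cite{lagauw}. On a narrow band, a normal system has at most one real controllable stationary ROM, but a stable optimum may fail to exist. The authors of \cite{source} point to Petrov--Galerkin projection as an obstacle to satisfying \eqref{op1}. For the systems in Theorem \ref{none}, no method of any kind can satisfy all four conditions with a stable ROM of nonzero response.

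\begin{remark}
With two inputs, a controllable stationary ROM need not be optimal, however small $\omega$ is. Let $G_1=\operatorname{diag}(f,2f)$ with $f=1/(s+1)$, and let $M_i=0$. Consider the first-order ROM $\operatorname{diag}(f,0)$. Its error is supported in the $(2,2)$ entry, where all its first variations vanish, so it is stationary. The ROM $\operatorname{diag}(0,2f)$ has half the error.
\end{remark}

\section{Illustrative Example}
The sixth-order example in \cite{source} has $X(s)=(s^5,\dots,s,1)^T/D(s)$, where
\[
D(s)=s^6+9s^5+29s^4+100s^3+82s^2+19s+2.
\]
Its outputs are given by $G_1=(1-s)/D$ and $M_1=\operatorname{diag}(0.7,0.4,0.1,0.1,0.1,0.1)$. We consider it on $[-\omega,\omega]$ instead of the band used there. Write $2/D=\sum_a\varrho_as^a$, so that
\[
(\varrho_0,\dots,\varrho_5)=(1,\,-9.5,\,49.25,\,-128.375,\,-339.1875,\,6156.40625).
\]
Put $\varrho_{-1}=0$ and $r_a=(\varrho_a,\dots,\varrho_{a+3})$. For $k=3$, up to nonzero factors,
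\[
H_0=r_0-r_{-1},\quad H_1=r_0,\quad H_2=r_1-r_0,\quad H_4=r_2-r_1.
\]
The matrix with these four rows has leading minors $1$, $1$, $-50$ and $14.75$. The rows of $H_3$ are multiples of $r_1$ and $\varrho_1r_0+r_{-1}$, so they add no rank. Hence $G$ is $3$-normal, with $(\tau_0,\dots,\tau_3)=(0,1,2,4)$. Theorem \ref{main} gives the following table, whose coefficients are exact.
\begin{center}
\begin{tabular}{clc}
\hline
$k$&$q^\circ(s)$&order of $\min J$\\
\hline
1&$1+10.5s$&$\omega^4$\\
2&$1+9.5s+41s^2$&$\omega^7$\\
3&$1+9.21s+38.245s^2+38.11s^3$&$\omega^{11}$\\
\hline
\end{tabular}
\end{center}
All three polynomials are Hurwitz. For small $\omega$, each of these orders therefore has a unique controllable solution of \eqref{op1}--\eqref{op4}, which is stable and globally optimal. If the linear output is changed to $G_1=(1+10s)/D$, the system is $1$-normal with $q^\circ=1-0.5s$. It then has no stable first-order local optimum for small $\omega$.

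\section{Conclusion}
For $k$-normal single-input LQO systems on a sufficiently narrow band $[-\omega,\omega]$, the conditions of \cite{source} and controllability characterize the global optimum. The optimum is unique when it exists, and its limiting characteristic polynomial is computed from moments. For every bandwidth, a stable local optimum fails to exist on an open set of single-input systems. The threshold $\omega_0$ is obtained by compactness and is not explicit. Purely quadratic outputs and bands away from the origin are not covered.

\section*{Appendix}
We prove Theorem \ref{main}. Put $s=\omega z$ and $\eta=\omega/2\pi$. Integrals and norms are over $\Gamma$ unless indicated, and inner products are linear in the first argument. The functions $G_1$ and $G_2$ are evaluated at $\omega z$ and $(\omega z,\omega y)$. We write $f[z,\lambda]=(f(z)-f(\lambda))/(z-\lambda)$.

\subsection*{Step 1: Elimination of the output matrices}
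A \emph{denominator} is a real $q\in\Pol_k$ without zeros on $\Gamma$. Its degree may be less than $k$. Let $\Pi$ be the orthogonal projection of $L^2(\Gamma)$ onto $S=\Pol_{k-1}/q$, and let $\Pi^\perp=1-\Pi$. Define
\[
\Phi(q)=\|\Pi^\perp G_1\|^2+\eta\|G_2-(\Pi\otimes\Pi)G_2\|^2.
\]
For an admissible ROM, take $q=\det(\omega zI-A_k)$. The entries of $(\omega zI-A_k)^{-1}B_k$ lie in $S$, so $J\ge\eta\Phi(q)$. If the ROM is controllable, these entries form a basis of $S$. Exactly one choice of $(C_k,M_{k,i})$ then gives equality. It is real because $\Pi$ commutes with $f\mapsto\overline{f(\bar z)}$.

Since $J$ is convex in the output matrices, a controllable stationary ROM has this choice. Varying its companion form shows that $q$ is a critical point of $\Phi$. Here we use that $\Phi$ is invariant under scaling of $q$.

Let $\Pi'$ act on $\X$ as the identity on $\mathbb{C}^p$ and as $\Pi$ in the variable $y$. Define the $\X$-valued functions
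\[
F^0(z)=\big(G_1,\ \sqrt{2\eta}\,G_2\big),\qquad F=\Pi'F^0,\qquad e=\Pi^\perp F,
\]
where $\Pi^\perp$ acts in $z$. The symmetry of $G_2$ gives
\begin{align}
\Phi(q)=\|e\|^2+\tfrac12\|\Pi^\perp(1-\Pi')F^0\|^2.\label{split}
\end{align}

To differentiate $\Phi$ in a real direction $\dot q\in\Pol_k$, we may keep the optimal numerators fixed. With $\chi=\dot q/q$, the derivative is
\[
2\operatorname{Re}\langle\chi\Pi G_1,\Pi^\perp G_1\rangle
+4\eta\operatorname{Re}\big\langle\chi(z)(\Pi\otimes\Pi)G_2,\ G_2-(\Pi\otimes\Pi)G_2\big\rangle.
\]
In the last inner product, the first factor lies in $S$ as a function of $y$. The second factor may thus be replaced by $(\Pi^\perp\otimes\Pi)G_2$, and the derivative equals $2\operatorname{Re}\langle\chi(F-e),e\rangle$. This inner product is real by conjugation symmetry. By complex linearity, a critical point therefore satisfies
\begin{align}
\int\chi|e|^2=\langle\chi F,e\rangle\qquad\text{for all }\chi\in\Pol_k/q.\label{crit}
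\end{align}

\subsection*{Step 2: The size of the residual}
Put $\sigma_c=\omega^{c+\tau_c/2}$, so that $\sigma_{c+1}/\sigma_c\to0$ as $\omega\to0$. Fix $\kappa\le k$, and let $T$ remove the Taylor terms of degree less than $\kappa$ in $z$. The polynomials
\[
\varphi_c(z)=z^{\kappa-c}v_c(\omega z),\qquad0\le c\le\kappa,
\]
form a basis of $\Pol_\kappa$, and $\varphi_c\to z^{\kappa-c}$.

The coefficient of $s^{c+d}$ in $v_c(s)G_1(s)$ is $H_{2d}\zeta_c$. The coefficient of $s_1^{c+d-b}s_2^b$ in $v_c(s_1)G_2(s_1,s_2)$ is block $b$ of $H_{2d+1}\zeta_c$. Therefore
\begin{align}
T(\varphi_cF^0)=z^\kappa\sum_{t\ge\tau_c}\omega^{c+t/2}\iota_tH_t\zeta_c
=\sigma_c\big(z^\kappa h_c+O(\sqrt\omega)\big).\label{expand}
\end{align}
The moments grow at most geometrically, so this holds uniformly for bounded $z$.

Now consider any sequence $\omega\to0$ and any sequence of denominators $q$. We suppress the index and pass to subsequences freely. The system may also vary, provided that it converges within the class of $k$-normal systems with fixed ranks. On this class $\zeta_c$, $h_c$, $\xi^\circ$ and $q^\circ$ are continuous, and \eqref{expand} is locally uniform. In statements about limits, $h_c$ refers to the limiting system.

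Separating the convergent roots of $q$ from those that tend to infinity, we may write, after scaling,
\begin{align}
q=uv,\qquad u\to u_\infty,\qquad v\in\Pol_\kappa,\qquad v(0)=1,\qquad v\to1.\label{factor}
\end{align}
Here $u$ is monic of degree $\ell=k-\kappa$, which defines $\kappa$. Partial fractions give
\[
S=\Pol_{\kappa-1}/v+\Pol_{\ell-1}/u.
\]
Write $v=\sum_{c\le\kappa}\gamma_c\varphi_c$, where $\gamma_\kappa=1$, and put
\[
\beta=\max_c|\gamma_c|\sigma_c\ge\sigma_\kappa,\qquad
f=\frac{T(vF)}{\beta v},\qquad\hat e=\frac e\beta.
\]

\begin{alemma}\label{size}
Along a subsequence, $f$ converges uniformly on bounded sets to a nonzero $f_\infty\in\Span\{z^\kappa h_c:c\le\kappa\}$. Moreover, $\hat e=\Pi^\perp f$, and $\|\hat e\|$ is bounded above and away from zero.
\end{alemma}
\begin{proof}
For $b<\kappa$ we have $y^b/v(y)\in S$, so $\Pi y^b\to y^b$. Since $\Pi'$ is a contraction, \eqref{expand} yields
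\begin{align}
T(\varphi_cF)=\sigma_c\big(z^\kappa h_c+o(1)\big),\qquad c\le\kappa.\label{expand2}
\end{align}
Take a subsequence on which the numbers $\gamma_c\sigma_c/\beta$ converge. One limit has modulus $1$, so $f_\infty\ne0$ by Lemma \ref{shift}.

We have $F/\beta-f\in\X\otimes\Pol_{\kappa-1}/v$, which gives $\hat e=\Pi^\perp f$ and the upper bound. Also $q\hat e-qf\in\X\otimes\Pol_{k-1}$, and $qf$ converges to the polynomial $u_\infty f_\infty$, whose degree is at least $k$. Thus $\|q\hat e\|$ is bounded away from zero. Since $q$ is bounded on $\Gamma$, the lower bound follows.
\end{proof}

\subsection*{Step 3: Poles that approach the band}
For $\lambda\notin\Gamma$, let $\hat\lambda$ be the nearest point of $\Gamma$, and let $\delta=|\lambda-\hat\lambda|$. By convexity, $\operatorname{Re}\big((\hat\lambda-\lambda)\overline{(z-\hat\lambda)}\big)\ge0$ for $z\in\Gamma$. It follows that $|z-\lambda|^2\ge|z-\hat\lambda|^2+\delta^2$ on $\Gamma$, and
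\begin{align}
\operatorname{Re}\frac{\hat\lambda-\lambda}{z-\lambda}\ge\frac{\delta^2}{|z-\lambda|^2},\qquad
\int\frac{\delta}{|z-\lambda|^2}\le\pi.\label{geom}
\end{align}

\begin{alemma}\label{near}
Consider a sequence of monic polynomials $u$ of degree $\ell\ge1$ with roots $\lambda_i\notin\Gamma$, where $\lambda_i\to z_i\in\Gamma$. Let $\delta_i=\operatorname{dist}(\lambda_i,\Gamma)$, and assume that $\delta_1=\max_i\delta_i$ and that the ratios $\delta_i/\delta_1$ converge. Let $\varepsilon=\psi+R$ take values in a fixed finite-dimensional Hilbert space, where $uR$ is a polynomial of degree less than $\ell$ and $\psi$ converges uniformly on $\Gamma$ to a continuous function $\psi_\infty$. If
\begin{align}
\delta_i\int\frac{|\varepsilon|^2}{|z-\lambda_i|^2}\to0\qquad\text{for all }i,\label{poisson}
\end{align}
then $\psi_\infty(z_1)=0$ and $\|R\|^2=o(\delta_1)$.
\end{alemma}
\begin{proof}
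Put $\rho=\sum_i\delta_i^2/|z-\lambda_i|^2$. We first show that, for small $\delta_1$,
\begin{align}
\|R\|^2\le K_\ell\int\rho|R|^2,\label{conc}
\end{align}
where $K_\ell$ denotes various constants depending only on $\ell$.

Start with the closed discs of center $\hat\lambda_i$ and radius $\delta_i$. Whenever the fourfold dilates of two discs meet, replace the pair by the ninefold dilate of the larger one, which contains both. After at most $\ell-1$ replacements, we have discs $\Delta$ that cover the roots and whose dilates $4\Delta$ are disjoint. Each has a center $z_\Delta=\hat\lambda_i$ and a radius $r_\Delta\in[\delta_i,9^{\ell-1}\delta_i]$ for some $i$. In particular, $\rho\ge1/K_\ell$ on $\Gamma\cap3\Delta$.

Every root lies in $\Delta$ or outside $4\Delta$. Hence $|u|$ varies by a factor of at most $7^\ell$ on the annulus $2r_\Delta\le|z-z_\Delta|\le3r_\Delta$. This annulus contains a segment of $\Gamma$ of length $r_\Delta$. Equivalence of norms on $\Pol_{\ell-1}$, applied to $uR$ after rescaling, gives
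\[
r_\Delta\max_{\partial(2\Delta)}|R|^2\le K_\ell\int_{\Gamma\cap3\Delta}|R|^2.
\]
Since $R$ vanishes at infinity, Cauchy's formula shows that outside all the discs $3\Delta$,
\[
|R(z)|\le\sum_\Delta\frac{6r_\Delta}{|z-z_\Delta|}\max_{\partial(2\Delta)}|R|.
\]
Squaring and integrating, we obtain $\|R\|^2\le K_\ell\sum_\Delta\int_{\Gamma\cap3\Delta}|R|^2$. This proves \eqref{conc}.

By \eqref{geom}--\eqref{conc},
\begin{align}
\|R\|^2\le o(\delta_1)+2K_\ell\int\rho|\psi|^2=O(\delta_1).\label{Rbound}
\end{align}
Take an index $i$ with $\lim\delta_i/\delta_1>0$, and fix $L>0$. The set $\Gamma_L=\{z\in\Gamma:|z-\hat\lambda_i|\le L\delta_i\}$ eventually has length at least $L\delta_i$. By \eqref{poisson}, $\int_{\Gamma_L}|\varepsilon|^2=o(\delta_i)$. Therefore
\[
L|\psi_\infty(z_i)|^2\le\limsup\frac1{\delta_i}\int_{\Gamma_L}|\psi|^2\le2\limsup\frac{\|R\|^2}{\delta_i}.
\]
The last quantity is finite and independent of $L$, so $\psi_\infty(z_i)=0$. This applies in particular to $i=1$.

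The kernel $\delta_i/|z-\lambda_i|^2$ has bounded mass and concentrates at $z_i$. Each index just considered thus contributes $o(\delta_1)$ to $\int\rho|\psi|^2$. Each remaining index contributes $O(\delta_i)=o(\delta_1)$. Now \eqref{Rbound} gives $\|R\|^2=o(\delta_1)$.
\end{proof}

\subsection*{Step 4: Localization of all critical points}
\begin{alemma}\label{local}
If the denominators in \eqref{factor} are critical points of $\Phi$, then $\kappa=k$ and, along a subsequence, $\beta=O(\sigma_k)$.
\end{alemma}
\begin{proof}
Take $\chi=w/v$ in \eqref{crit}, with $w\in\Pol_\kappa$. Since $e\perp\X\otimes\Pol_{\kappa-1}/v$,
\begin{align}
\int\frac wv|e|^2=\Big\langle\frac{T(wF)}v,e\Big\rangle.\label{far}
\end{align}
The choice $w=v-\varphi_\kappa$ tends to zero. With \eqref{expand2} it gives
\[
o(\|e\|^2)=\|e\|^2+O(\sigma_\kappa\|e\|).
\]
By Lemma \ref{size}, $\beta=O(\sigma_\kappa)$. It remains to exclude $\kappa<k$, which we now assume.

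Let $\X_\kappa=\mathbb{C}^p\oplus(\mathbb{C}^p\otimes\Pol_{\kappa-1})\subset\X$, and define
\[
W=\X_\kappa\otimes\Pol_{\kappa-1}+\Span\{z^\kappa h_c:c<\kappa\},\qquad
V=W+\Span\{z^\kappa h_\kappa\}.
\]
All elements of $V$ take values in $\X_\kappa$. Lemma \ref{shift} gives $\Sh V\subset W$. Since $w[\cdot,\lambda]=\sum_{l\ge0}\lambda^l\Sh^{l+1}w$ for polynomials,
\begin{align}
w[\cdot,\lambda]\in W\qquad(w\in V,\ \lambda\in\mathbb{C}).\label{closed}
\end{align}
Taking $w=\varphi_c$ with $c<\kappa$ in \eqref{far} gives $\langle z^\kappa h_c,\hat e\rangle=O(\beta/\sigma_c)+o(1)\to0$. Together with $\hat e\perp\X\otimes\Pol_{\kappa-1}/v$, this shows that
\begin{align}
\langle w,\hat e\rangle\to0\qquad(w\in W).\label{orth}
\end{align}

Next take $\chi=1/(z-\lambda_i)$ in \eqref{crit}, where $\lambda_i$ is a root of $u$. Modulo $\X\otimes S$, the function $\chi F/\beta$ equals $f[\cdot,\lambda_i]$. The latter converges to an element of $W$ by \eqref{closed}. Hence \eqref{geom} and \eqref{orth} give
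\begin{align}
\delta_i\int\frac{|\hat e|^2}{|z-\lambda_i|^2}\le\Big|\int\frac{|\hat e|^2}{z-\lambda_i}\Big|
=\big|\langle f[\cdot,\lambda_i],\hat e\rangle\big|\to0.\label{small}
\end{align}
As $\|\hat e\|$ is bounded away from zero, every $\delta_i$ tends to zero. Label the roots as in Lemma \ref{near}.

Let $\varepsilon$ and $\tilde f$ be the pointwise orthogonal projections of $\hat e$ and $f$ onto $\X_\kappa$. Then $\varepsilon=\Pi^\perp\tilde f$ and $\tilde f\to f_\infty$. Write $\Pi\tilde f=a/v+b/u$, with polynomials $a$ and $b$ of degrees less than $\kappa$ and $\ell$. The numerator $ua+vb$ is bounded. The linear map $(a,b)\mapsto ua+vb$ converges to the invertible map $(a,b)\mapsto u_\infty a+b$, so $a$ is bounded and may be assumed to converge. Thus
\[
\varepsilon=\psi+R,\qquad\psi=\tilde f-a/v,\qquad R=-b/u,
\]
and $\psi$ converges uniformly on bounded sets to some $\psi_\infty\in V$. This limit is nonzero, since its terms of degree at least $\kappa$ form $f_\infty$.

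By \eqref{small}, Lemma \ref{near} applies. We obtain $\psi_\infty(z_1)=0$ and $\|R\|^2=o(\delta_1)$. In particular $\varepsilon\to\psi_\infty$ in $L^2$, so $\psi_\infty\perp W$ by \eqref{orth}. By \eqref{closed}, both
\[
\psi_1=\frac{\psi_\infty}{z-z_1}\qquad\text{and}\qquad\psi_2=\psi_1[\cdot,z_1]
\]
belong to $W$. Therefore $\int(z-z_1)|\psi_1|^2=\langle\psi_\infty,\psi_1\rangle=0$, which shows that $z_1$ is not an endpoint of $\Gamma$.

Put $\lambda^*=-\bar\lambda_1$, so that $\lambda^*\to z_1$ and $|z-\lambda^*|=|z-\lambda_1|$ on $\Gamma$. Orthogonality of $\varepsilon$ to $1/(z-\lambda_1)\in S$ gives
\[
0=\int\frac{\varepsilon}{z-\lambda^*}
=\int\psi[z,\lambda^*]+\psi(\lambda^*)\int\frac1{z-\lambda^*}+\int\frac R{z-\lambda^*}.
\]
The last term has norm at most $\|R\|\sqrt{\pi/\delta_1}$, which tends to zero. In the middle term, $\psi(\lambda^*)\to0$, and the integral is a logarithm that stays bounded because $z_1$ is not an endpoint. Hence $\int\psi_1=0$. Since $z-z_1$ is purely imaginary on $\Gamma$,
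\[
\|\psi_1\|^2=\langle\psi_1,\psi_1(z_1)\rangle+\langle\psi_1,(z-z_1)\psi_2\rangle
=0-\langle\psi_\infty,\psi_2\rangle=0.
\]
This contradicts $\psi_\infty\ne0$.
\end{proof}

\subsection*{Step 5: Uniqueness and global minimality}
Take $\kappa=k$ in the definitions of $T$ and $\varphi_c$. Every denominator, normalized to equal $1$ at $z=0$, has a unique representation
\[
q_\xi=\varphi_k+\sum_{c<k}\xi_c\frac{\sigma_k}{\sigma_c}\varphi_c,\qquad\xi\in\mathbb{R}^k.
\]
We claim that there is a fixed ball that contains, for all small $\omega$, the coordinates $\xi$ of every critical point and of every denominator with $\Phi\le(\mu+1)\sigma_k^2$.

Otherwise, there is a sequence of one of these two kinds with $\omega\to0$ and $|\xi|\to\infty$. For critical points, Lemma \ref{local} gives $\kappa=k$ and $\beta=O(\sigma_k)$ along a subsequence. For the second kind, \eqref{split} and Lemma \ref{size} give $\sigma_\kappa\le\beta=O(\sigma_k)$, so again $\kappa=k$. But when $\kappa=k$, we have $\beta=\sigma_k\max(1,\max_c|\xi_c|)$. This contradiction proves the claim. Enlarge the ball so that $\xi^\circ$ is an interior point.

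Put $\varpi=\sqrt\omega$. The polynomial $q_\xi$ depends polynomially on $(\xi,\varpi)$ and equals $1$ at $\varpi=0$. Hence $\Pi$ is real-analytic in $(\xi,\varpi)$ for bounded $\xi$ and small $|\varpi|$. By \eqref{expand}, so is
\[
f^0=\frac{T(q_\xi F^0)}{\sigma_kq_\xi},\qquad\text{with}\quad f^0\big|_{\varpi=0}=z^k\Big(h_k+\sum_{c<k}\xi_ch_c\Big).
\]
By \eqref{split},
\[
\frac{\Phi(q_\xi)}{\sigma_k^2}=\|\Pi^\perp\Pi'f^0\|^2+\tfrac12\|\Pi^\perp(1-\Pi')f^0\|^2.
\]
At $\varpi=0$, the range of $\Pi$ is $\Pol_{k-1}$ and $\Pi'h_c=h_c$, so the right-hand side equals $Q(\xi)$. For small $\omega$ it is therefore strictly convex on the ball. By the implicit function theorem, it has a critical point $\xi(\omega)=\xi^\circ+O(\sqrt\omega)$, with value $\mu+O(\sqrt\omega)$.

By the claim, $q_{\xi(\omega)}$ is, up to scaling, the only critical point of $\Phi$ and its unique global minimizer. In the variable $s$ it reads
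\[
q_\omega(s)=v_k(s)+\sum_{c<k}\xi_c(\omega)\,\omega^{(\tau_k-\tau_c)/2}s^{k-c}v_c(s)=q^\circ(s)+O(\sqrt\omega).
\]

By Step 1, a controllable stationary ROM has characteristic polynomial proportional to $q_\omega$ and attains the lower bound $\eta\min\Phi$. This proves (a)$\Rightarrow$(c) and the formula for $J$. A controllable single-input pair is determined up to similarity by its characteristic polynomial, and the optimal output matrices are then unique. Conversely, if $\deg q_\omega=k$, its companion pair with the optimal output matrices attains the lower bound and is therefore stationary. The implication (c)$\Rightarrow$(b) is immediate.

\subsection*{Step 6: Local minimizers are controllable}
It remains to prove (b)$\Rightarrow$(a). A local minimizer is stationary. Suppose that its controllable part has order $k'<k$, and write it in Kalman form:
\[
A_k=\begin{bmatrix}A_c&A_{cu}\\0&A_u\end{bmatrix},\qquad
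B_k=\begin{bmatrix}B_c\\0\end{bmatrix},\qquad C_k=\begin{bmatrix}C_c&C_u\end{bmatrix}.
\]
The controllable part is stationary. Let $e$ be its residual from Step 1, with $k'$ in place of $k$. For small $\omega$ we have $e\ne0$. This follows from Lemma \ref{size} if $k'\ge1$, and from $G_1(0)\ne0$ if $k'=0$.

Changing $A_u$, $C_u$ or the off-diagonal blocks of the $M_{k,i}$ does not change $J$. After any sufficiently small change of this kind, the ROM is still a local minimizer. Thus the gradient of $J$ with respect to the lower block of $B_k$ still vanishes. This gradient is affine in $C_u$ and the off-diagonal blocks, so its linear part is zero.

For each entry $\vartheta$ of $(\omega zI-A_u)^{-1}$, this says that $E_1$ is orthogonal to $\vartheta$, and that $E_2$ is orthogonal to $\vartheta(z)$ times each entry of $(\omega yI-A_c)^{-1}B_c$. (These inner products are real by conjugation symmetry.) Equivalently, $\int e\bar\vartheta=0$.

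Replace $A_u$ by $A_u+tI$ for small real $t$, and combine the entries using an eigenvector of $A_u$. We obtain $\int\bar e/(z-\lambda)=0$ for all $\lambda$ in a segment disjoint from $\Gamma$. This Cauchy integral then vanishes on the connected set $\mathbb{C}\setminus\Gamma$. Its expansion at infinity shows that $e$ is orthogonal to all polynomials, so $e=0$, a contradiction.

The system was allowed to vary in the sequence arguments, and the function in Step 5 and its derivatives depend continuously on the system. The threshold and the constants are therefore locally uniform, as stated. \qed

\end{document}
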